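# Individual convergence at the noise level in stochastic composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized quasi-monotone method of Kungurtsev and Shikhman has expected error $O((G+\sigma)/\sqrt k)$ at its $k$-th test point. Here $G$ is the Lipschitz constant of the loss and $\sigma^2$ bounds the variance of its subgradient estimates. We study how far the part due to $G$ can be reduced for convex composite problems on the Euclidean unit ball of $\mathbb R^n$. We construct a randomized method, which knows $G$ and $\sigma$, whose $k$-th test point has expected error $O(\sigma/\sqrt k+Gn^4\ln^5k/k^2)$ for $k\ge Cn^7$, with absolute constants. For every $n\ge2$, we prove that the exponent $2$ cannot be increased uniformly in $\sigma$. In dimension $n=\lceil\ln(G/\sigma)\rceil$, test points need $(G/\sigma)^{2/3}$ oracle calls, up to logarithms, to reach the rate $O(\sigma/\sqrt k)$. A separately reported point needs only polylogarithmically many.

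## 1 Introduction

Quasi-monotone methods for nonsmooth convex minimization converge individually: their guarantee holds at every test point, i.e. at every point where the oracle is called. They were introduced by Nesterov and Shikhman [1], and Kungurtsev and Shikhman [2] carried them over to stochastic composite problems. Suppose that the loss is $G$-Lipschitz, the subgradient estimates have variance at most $\sigma^2$, and a solution lies in the Euclidean unit ball of $\mathbb R^n$. With a suitably scaled prox-function, [2, Corollary 1] bounds the expected error at the $k$-th test point by $O((G+\sigma)/\sqrt k)$. The term $\sigma/\sqrt k$ is unavoidable already on the line. The term $G/\sqrt k$ is unavoidable while $k$ is at most of order $n$ [3, 4]. We ask what remains of it afterwards.

We give a randomized method, depending on $G$ and $\sigma$, whose test points satisfy
$$
\mathbb E[F(x_k)]-F(x_*)\le C\left(\frac{\sigma}{\sqrt k}+\frac{Gn^4\ln^5k}{k^2}\right),\qquad k\ge Cn^7 .
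$$
The first term carries neither a logarithm nor a dimension factor. For every $n\ge2$, no method can replace the second term by $O(G/k^{a})$ with $a>2$ uniformly in $\sigma$. This obstruction is caused by individual convergence itself. If only a separately reported point has to be good, the rate $O(\sigma/\sqrt k)$ sets in after a number of calls polynomial in $n$ and $\ln(G/\sigma)$. For test points and $n\ge 2$, a positive power of $G/\sigma$ is necessary. These results concern oracle complexity. Our constants are large, and we do not claim that the powers of $n$ and $\ln k$ are optimal.

We now turn to earlier work. Averaging schemes close to [1] appear in [5, 6], again with $G$ in the leading term. In fixed dimension, the last iterate of the deterministic subgradient method with the best constant step has error of order $G\sqrt{\min\{n,\ln k\}/k}$ [7]. The stochastic method with standard steps loses a logarithm even for $n=1$ [8]. A rate of the form $\sigma/\sqrt k+1/k^2$ is known for the output of accelerated methods, but requires a smooth loss [9]. For nonsmooth losses, the closest result known to us is the stochastic cutting-plane bound of $\tilde O(n\sigma^2/\varepsilon^2+n)$ calls for accuracy $\varepsilon$ in [10]. It concerns only the output, and its noise term grows with $n$. For exact oracles, the cumulative error of cutting-plane queries is bounded in [11]. Our method combines the averaging of [1, 2] with Shor's space dilation [12]. Subgradient and ellipsoid steps were combined in the deterministic setting by Rodomanov and Nesterov [13].

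## 2 Quasi-monotone method with space dilation

Our problem is
$$
\min_x F(x)=\bar f(x)+g(x),\qquad \bar f(x)=\mathbb E[f(x,\xi)]. \tag{1}
$$
Let $\|\cdot\|$ be the Euclidean norm and $B$ its closed unit ball. For $G>0$ and $\sigma\ge0$, the class $\mathcal P(n,G,\sigma)$ is defined by three assumptions:

- (i) $g$ is proper, closed and convex, with $\operatorname{dom}(g)\subset B$.
- (ii) $\bar f:\mathbb R^n\to\mathbb R$ is convex and $G$-Lipschitz.
- (iii) A call at $x\in\operatorname{dom}(g)$ returns $w(x,\xi)$ for a new independent $\xi$. Its mean $\nabla\bar f(x)$ lies in $\partial\bar f(x)$, and $\mathbb E\|w(x,\xi)-\nabla\bar f(x)\|^2\le\sigma^2$.

If one merely knows a ball of radius $R$ containing a solution, one adds its indicator to $g$ and rescales. The error bounds are then multiplied by $R$.

A *method* knows $n,G,\sigma,g$ and may randomize. It chooses the test point $x_k\in\operatorname{dom}(g)$ of its $k$-th call, $k\ge1$, measurably from the earlier answers. Repeated calls at one point count separately. We fix a solution $x_*$ and write $\Delta(x)=F(x)-F(x_*)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

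The method needs three preparations. First, any point with $g(x)>\min g+2G$ is worse than a minimizer of $g$. In Sections 2 and 3 we set $g=+\infty$ at such points, so that
$$
0\le\Delta(x)\le4G,\qquad x\in\operatorname{dom}(g). \tag{2}
$$

Second, we treat $g$ in the manner of the constraint reduction from [14]. For $y\in B$, choose
$$
p(y)\in\arg\min_x\{g(x)+2G\|x-y\|\}.
$$
The optimality condition provides $u(y)\in\partial g(p(y))$ with $\|u(y)\|\le2G$ and $\langle u(y),y-p(y)\rangle=2G\|y-p(y)\|$. A *sample at $y$* is the vector $w(p(y),\xi)+u(y)$. It costs one call, with test point $p(y)$, and has variance at most $\sigma^2$. Its mean $\bar v$ lies in $\partial F(p(y))$ and satisfies $\langle\bar v,y-p(y)\rangle\ge0$. Hence
$$
\|\bar v\|\le3G,\qquad F(p(y))-F(x)\le\langle\bar v,y-x\rangle,\quad x\in\operatorname{dom}(g). \tag{3}
$$

Third, given positive integers $T$ and $\Lambda$, we set
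$$
\alpha=\frac{100}{T},\qquad \theta=\frac1{30n\Lambda},\qquad b=\frac{576\Lambda}{\theta^2},\qquad M=10^6 .
$$
To *inspect* $y$ means to apply the median trick of [3, 15] to $b$ new samples at $y$. We split them into $16\Lambda$ groups of size $36/\theta^2$. We select a group mean $\tilde v$ within distance $2\theta\sigma/3$ of more than half of the group means, or any group mean if there is none. By Chebyshev's inequality, each group mean is within $\theta\sigma/3$ of $\bar v$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are so with probability at least $1-e^{-2\Lambda}$. In that case
$$
\|\tilde v-\bar v\|\le\theta\sigma. \tag{4}
$$

For a matrix $Q\succeq I$, write $\|x\|_Q^2=\langle Qx,x\rangle$ and $\|v\|_*^2=\langle v,Q^{-1}v\rangle$. Let $\Pi_Q$ be the projection onto $B$ in $\|\cdot\|_Q$. One epoch of the method reads as follows.

> **Dilated Quasi-Monotone Epoch (DQM)** with input $\hat x\in\operatorname{dom}(g)$, $T$, $\Lambda$, $\varepsilon>0$
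>
> **0.** Set $x=\hat x$, $s=\varepsilon\sqrt T$, $z=0$, $Q=I$, $H=0$. Repeat Steps 1–4 $T$ times, unless stopped.
>
> **1.** Set $y=\dfrac{x+\alpha z}{1+\alpha}$ and draw a sample $v^\circ$ at $y$.
>
> **2.** With probability $\min\{1,\|v^\circ\|_*^2/(bs^2)\}$, inspect $y$. The iteration is *steep* if $y$ was inspected and $\|\tilde v\|_*>2s$.
>
> **3a. Plain step.** If the iteration is not steep, draw a new sample $v$ at $y$ and update, in this order,
> $$x\leftarrow p(y),\qquad H\leftarrow H+\frac{\langle v,z-y\rangle}{s\sqrt T},\qquad z\leftarrow\Pi_Q\Big(z-\frac{Q^{-1}v}{s\sqrt T}\Big).$$
>
> **3b. Descent step.** If it is steep and $\langle\tilde v,z-y\rangle<-3\theta s$, update $x\leftarrow p(y)$ and $H\leftarrow H-\theta/\sqrt T$.
>
> **3c. Dilation.** In the remaining case set $q=\tilde v/\|\tilde v\|_*$ and update, in this order,
> $$Q\leftarrow Q+\theta qq^\top,\qquad z\leftarrow\Pi_Q\big(z-\theta\sqrt M\,Q^{-1}q\big).$$
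>
> **4.** Stop if $H>M$ or if there have been more than $1001T/b$ inspections. Otherwise, if $H<-M$, restart with $s\leftarrow2s$, $z=0$, $Q=I$, $H=0$.
>
> **Output.** Call a plain step *regular* if it leaves $|H|\le M$. Return the average $\hat x^+$ of $p(y)$ over the regular steps, or $\hat x$ if there are none.

Plain steps are quasi-monotone steps with forecast $z$ and a step size tuned to the noise. A subgradient that is too long for this step size either allows descent or is shortened by a dilation. The scalar $H$ tracks the objective without using function values.

Restarts divide the epoch into *runs* $j=0,\dots,J$, and $s=2^j\varepsilon\sqrt T$ in run $j$. They reset neither $x$ nor the counts of iterations and inspections.

## 3 Convergence analysis

We first analyze one epoch, and then derive rates by choosing the control parameters.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let (1) belong to $\mathcal P(n,G,\sigma)$, and let*
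$$
\varepsilon\ge\sigma/\sqrt T,\qquad \Lambda\ge\ln\max\{T,G/\varepsilon\},\qquad T\ge C_0n^6\Lambda^{10}. \tag{5}
$$
*Then (DQM) makes at most $1004T$ calls, and its output and test points satisfy*
$$
\mathbb E[\Delta(\hat x^+)]\le\tfrac18\Delta(\hat x)+C\varepsilon, \tag{6}
$$
$$
\mathbb E\big[\max_k\Delta(x_k)\big]\le\Delta(\hat x)+C(\varepsilon+G/T). \tag{7}
$$
*If additionally $\varepsilon\ge Gn^4\Lambda^5/T^2$, then*
$$
\mathbb E\Big[\sum_k\Delta(x_k)\Big]\le CT(\Delta(\hat x)+\varepsilon). \tag{8}
$$

*Proof.* For large $C_0$ we have $\Lambda\ge2$ and $b\le T$. There are then at most $1002T/b$ inspections, and hence at most $2T+1002T$ calls.

In the analysis, we replace every $\tilde v$ violating (4) by $\bar v$. This changes the trajectory with probability at most $Te^{-2\Lambda}\le\varepsilon/G$. By (2), the left-hand sides of (6) and (7) change by at most $4\varepsilon$, and that of (8) by at most $CT\varepsilon$. We may therefore assume that (4) always holds. Throughout, we use $s\ge\sigma$, $\|\cdot\|_*\le\|\cdot\|$ and $x,y,z,x_*\in B$.

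**Estimation of the number of dilations.** A dilation multiplies $\det Q$ by $1+\theta$, since $\|q\|_*=1$. Moreover,
$$
\|q\|\le\frac{3G+\theta\sigma}{2s}\le2e^\Lambda .
$$
The eigenvalues of $Q$ thus never exceed $1+4\theta Te^{2\Lambda}\le e^{3\Lambda}$. The number of dilations in one run is at most
$$
\frac{3n\Lambda}{\ln(1+\theta)}\le\frac{6n\Lambda}{\theta}=\frac1{5\theta^2}. \tag{9}
$$

**Estimation of the test points.** Since $y-x=\alpha(z-y)$, inequality (3) gives
$$
\Delta(p(y))\le\Delta(x)+\alpha\langle\bar v,z-y\rangle\le\Delta(x)+6\alpha G. \tag{10}
$$
Let $Y$ be the largest absolute value of the partial sums of $\alpha\langle v-\bar v,z-y\rangle$ over the plain steps of the epoch. These sums form a martingale, because $v$ is drawn after the type of the step is decided. Doob's inequality yields
$$
\mathbb E[Y]\le4\alpha\sigma\sqrt T\le400\varepsilon .
$$

In a descent step, (4) gives $\langle\bar v,z-y\rangle\le-\theta s$. A dilation changes neither $x$ nor $H$. Thus, apart from the martingale term, the increment of $\Delta(x)$ in any step of run $j$ is at most $\alpha s\sqrt T=100\cdot2^j\varepsilon$ times the increment of $H$. Every earlier run ended with $H<-M$. Summing up, we find that during run $j$
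$$
\Delta(x)\le U-100\cdot2^j\varepsilon\,(M-H),\qquad U:=\Delta(\hat x)+100M\varepsilon+Y. \tag{11}
$$
At the start of the last run, $H=0$ and $\Delta(x)\ge0$. Therefore
$$
J+1\le2^J\le\frac{U}{100M\varepsilon}. \tag{12}
$$

Every iteration starts with $H\le M$. By (10) and (11), all test points have error at most $U+6\alpha G$, which proves (7).

Unless the iteration is a dilation or the last one, $p(y)$ becomes the new $x$ and $H\le M$ still holds. In that case $\Delta(p(y))\le U$. Each iteration makes at most $b+2$ calls, so (9) and (12) give
$$
\sum_k\Delta(x_k)\le1004TU+6\alpha G(b+2)\Big(\frac{J+1}{5\theta^2}+1\Big)
\le CTU\Big(1+\frac{Gn^4\Lambda^5}{T^2\varepsilon}\Big).
$$
This proves (8). By convexity and (11), we also have $\Delta(\hat x^+)\le U$ on every trajectory.

**Estimation of the noise.** Condition on the history before an iteration. Put $\gamma=\|\bar v\|_*$, and let $\pi$ be the probability of an inspection. An inspection can fail to be steep only if $\gamma\le3s$, and then $\pi\le(\gamma^2+\sigma^2)/(bs^2)\le10/b$. The number $N_0$ of non-steep inspections therefore satisfies
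$$
\mathbb E[N_0]\le10T/b .
$$

Let $\pi^\circ=\min\{1,\|v^\circ\|_*^2/(bs^2)\}$, whose conditional mean is $\pi$. From $\gamma^2\le2\|v^\circ\|_*^2+2\|v^\circ-\bar v\|^2$ we get
$$
(1-\pi^\circ)\gamma^2\le2bs^2\pi^\circ+2\|v^\circ-\bar v\|^2 .
$$
Hence $(1-\pi)(\gamma^2+\sigma^2)\le(2b\pi+3)s^2$. A plain step after an inspection has $\gamma^2+\sigma^2\le10s^2$. Summing over the iterations and using the bound on the number of inspections, we obtain
$$
\mathbb E\Big[\sum_{\text{plain}}\frac{\|v\|_*^2}{s^2T}\Big]\le\frac1T\Big(2b\cdot\frac{1002T}{b}+13T\Big)=2017 .
$$

Let $Y'$ be the largest absolute value of the partial sums of $\langle v-\bar v,y-x_*\rangle/(s\sqrt T)$ over the plain steps of the epoch. Doob's inequality gives $\mathbb E[Y']\le4$. Define
$$
Z=4Y'+\sum_{\text{plain}}\frac{\|v\|_*^2}{s^2T},\qquad
\mathcal G=\Big\{Y\le100M\varepsilon,\ \ Z\le\frac M2,\ \ N_0\le\frac{1000T}{b}\Big\}.
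$$
By Markov's inequality, $\mathbb P(\mathcal G)\ge0.98$.

**Estimation of the Lyapunov function.** Within a run, let $N_1$ be the number of descent steps so far, and let $S$ be the sum of $\Delta(p(y))$ over the plain steps so far. We set
$$
V=\|z-x_*\|_Q^2+2H+\frac{2\theta N_1}{\sqrt T}+\frac{2S}{s\sqrt T}.
$$
We claim that on $\mathcal G$, after every Step 3,
$$
V\le M. \tag{13}
$$
At the start of a run $V\le1$, and descent steps leave $V$ unchanged. The projection $\Pi_Q$ does not increase the $Q$-distance to $x_*$. In a plain step, (3) gives
$$
\langle v,z-x_*\rangle\ge\langle v,z-y\rangle+\Delta(p(y))+\langle v-\bar v,y-x_*\rangle .
$$
Expanding the square, we see that $V$ increases by at most
$$
\frac{\|v\|_*^2}{s^2T}-\frac{2\langle v-\bar v,y-x_*\rangle}{s\sqrt T}.
$$
Over any initial part of a run, these terms add up to at most $Z\le M/2$.

Now consider a dilation, and assume (13) before it. Since $H\ge-M$, the number $a=\langle q,z-x_*\rangle$ satisfies $|a|\le\|z-x_*\|_Q\le\sqrt{3M}$. By (3), (4) and the failure of the test in Step 3b,
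$$
\langle\tilde v,z-x_*\rangle=\langle\tilde v,z-y\rangle+\langle\tilde v,y-x_*\rangle\ge-3\theta s-2\theta\sigma .
$$
As $\|\tilde v\|_*>2s$, it follows that $a\ge-3\theta$. The increase of $V$ is at most
$$
\theta\big(a^2-2\sqrt M\,a\big)+\theta^2M\le12\sqrt M\,\theta^2+\theta^2M\le2M\theta^2 .
$$
Here the bracket is nonpositive for $a\ge0$, and at most $4\sqrt M|a|$ for $a<0$. By (9), the dilations of a run contribute at most $2M/5$. Since $1+M/2+2M/5\le M$, claim (13) follows by induction.

**Estimation of the output.** We work on $\mathcal G$. By (2) and (12), $2^J\le2+e^\Lambda$, so there are at most $2\Lambda$ runs. Before the last iteration of a run, $H\ge-M$, and (13) gives $N_1\le3M\sqrt T/(2\theta)$. The total number of steep iterations is thus at most
$$
2\Lambda\Big(\frac1{5\theta^2}+\frac{3M\sqrt T}{2\theta}+1\Big)\le\frac Tb,
$$
where we used (5) with $C_0$ large. Hence there are at most $1001T/b$ inspections. Also $H\le M/2$ by (13), so the epoch is never stopped. Each run has at most one plain step that is not regular. There are therefore at least $T-T/b-2\Lambda\ge T/2$ regular steps.

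Apply (13) after the last regular step of each run. Together with (12), this yields
$$
\sum_{\text{regular}}\Delta(p(y))\le\sum_{j=0}^J\frac{3M}2\,2^j\varepsilon T\le\frac{3TU}{100}.
$$
By convexity, $\Delta(\hat x^+)\le0.06\,U$ on $\mathcal G$. Outside $\mathcal G$ we use $\Delta(\hat x^+)\le U$. Consequently,
$$
\mathbb E[\Delta(\hat x^+)]\le(0.06+0.02)\Delta(\hat x)+100M\varepsilon+\mathbb E[Y],
$$
and (6) follows. ∎

We now chain epochs of doubling length. Each starts after a random delay, so that a given call is unlikely to belong to a dilation.

**Corollary 1.** *There is a randomized method whose test points satisfy, on $\mathcal P(n,G,\sigma)$ and for all $k\ge Cn^7$,*
$$
\mathbb E[\Delta(x_k)]\le C\Big(\frac\sigma{\sqrt k}+\frac{Gn^4\ln^5k}{k^2}\Big), \tag{14}
$$
$$
\mathbb E\Big[\sup_{j\ge k}\Delta(x_j)\Big]\le C\Big(\frac\sigma{\sqrt k}+\frac Gk\Big). \tag{15}
$$

*Proof.* We take the control parameters
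$$
T_m=2^mT_0,\qquad\Lambda_m=\lceil2\ln T_m\rceil,\qquad
\varepsilon_m=\frac\sigma{\sqrt{T_m}}+\frac{Gn^4\Lambda_m^5}{T_m^2}.
$$
For a suitable $T_0=O(n^6\ln^{10}(2n))$, they satisfy (5) for all $m\ge0$.

Start anywhere in $\operatorname{dom}(g)$ and chain $\Lambda_0$ epochs with the parameters of index $0$. Pad them to $W=1004T_0\Lambda_0=O(n^7)$ calls. By (2) and (6), the result $\hat x_0$ has expected error at most $4G\cdot8^{-\Lambda_0}+C\varepsilon_0=O(\varepsilon_0)$.

Next, let $\hat x_{m+1}$ be the output of (DQM) with input $\hat x_m,T_m,\Lambda_m,\varepsilon_m$. Since $\varepsilon_m\le4\varepsilon_{m+1}$, induction with (6) gives
$$
\mathbb E[\Delta(\hat x_m)]\le C\varepsilon_m. \tag{16}
$$

We reserve a block of $2008T_m$ calls for this epoch. The epoch starts after an independent delay, uniform on $\{0,\dots,1004T_m-1\}$. All other calls of the block are made at $\hat x_m$, and their answers are discarded. Given the trajectory of the epoch, each of its calls receives a prescribed index $k$ with probability at most $1/(1004T_m)$. Hence (8) and (16) yield $\mathbb E[\Delta(x_k)]\le C\varepsilon_m$ throughout the block.

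If $k\ge2W$ lies in block $m$, then $T_m\le k\le8032T_m$, and (14) follows. For (15), we sum (7) over this and all later blocks, using (16) and $n^4\Lambda_m^5\le T_m$. ∎

If nothing is required of the test points, the terms with $G$ can be dropped.

**Corollary 2.** *Let $0<\sigma\le G$ and $\kappa=G/\sigma$. There is a randomized method on $\mathcal P(n,G,\sigma)$ which, after any number $k\ge Cn^6\ln^{11}(2n\kappa)$ of calls, reports a point with expected error at most $C\sigma/\sqrt k$.*

*Proof.* Repeat the construction with $\varepsilon_m=\sigma/\sqrt{T_m}$ and $\Lambda_m=\lceil\ln(\kappa T_m)\rceil$. Condition (5) holds for a suitable $T_0=O(n^6\ln^{10}(2n\kappa))$, so $W=O(n^6\ln^{11}(2n\kappa))$. The proof of (16) used only (2) and (6), and remains valid. During block $m$ we report $\hat x_m$. ∎

## 4 Lower bounds

From now on, $g$ is the indicator of $B$ and $0<\sigma\le G/4$. Our examples hide a small slope in the noise. Once the slope is detected, the method has to follow it into an unexplored cap of $B$, where a steep wall stands at an unknown depth. Rare large observations and packings of caps are standard devices, the former in stochastic lower bounds and the latter in the approximation of convex bodies.

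For an integer $k\ge1$, put $\eta=\sigma/\sqrt{2k}$. Let $\xi\in\{0,1\}$ equal $1$ with probability $1/(2k)$. Then $2k\eta\xi$ has mean $\eta$ and variance at most $\sigma^2$. With probability at least $1/2$, it vanishes in all of the first $k$ calls.

This already gives the classical bound for the noise term. For a unit vector $e$, consider the two losses $\pm2k\eta\xi\langle e,x\rangle$. Their errors at any point of $B$ add up to $2\eta$, and they produce the same $x_k$ with probability at least $1/2$. For one of them, $\mathbb E[\Delta(x_k)]\ge\sigma/\sqrt{8k}$.

For the terms with $G$, let $0<h\le1/8$. Take unit vectors $e_1,\dots,e_N$ with pairwise distances at least $\sqrt{8h}$, and define
$$
d_i(x)=1-\langle e_i,x\rangle,\qquad \mathcal C_i=\{x\in B: d_i(x)<h\}.
$$
These caps are disjoint. Indeed, a common point would give $\|e_i+e_j\|>2-2h$, and hence $\|e_i-e_j\|^2<8h$. For $\tau\in[0,h]^N$, let
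$$
f_\tau(x)=\frac G2\max_i\,(\tau_i-d_i(x))_+ .
$$
We use two kinds of problems, both in $\mathcal P(n,G,\sigma)$.

- The *flat problem* has loss $f_\tau$ and optimal value $0$. Its oracle returns $Ge_i/2$ if $d_i(x)<\tau_i$, and $0$ if there is no such $i$.
- The *$i$-th tilted problem* has loss $f_\tau(x)+2k\eta\xi\,d_i(x)$. Its oracle adds $-2k\eta\xi e_i$ to the previous answer.

We write $\mathbb E_0$ and $\mathbb E_i$ for the corresponding expectations, including any randomness in $\tau$. The tilted problem has optimal value $\eta\tau_i$, attained at $(1-\tau_i)e_i$. Since $\eta\le G/4$, its error satisfies
$$
\Delta(x)\ge\frac G4(\tau_i-d_i(x))_++\eta\,(d_i(x)-\tau_i)_+ . \tag{17}
$$

The remaining distance to wall $i$ and the overshoot at call $j$ are
$$
D_j^i=\big(\min\{h,d_i(x_1),\dots,d_i(x_j)\}-\tau_i\big)_+,\qquad
O_j^i=(\tau_i-d_i(x_j))_+ .
$$

**Lemma 1.** *Let $\tau_i$ be uniform on $[0,h]$ and independent of all other randomness. For any method, on the flat or the $i$-th tilted problem, and for $0\le l<K$,*
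$$
\mathbb E\big[(D_l^i-D_K^i)^2\big]\le2h(K-l)\,\mathbb E\Big[\max_{l<j\le K}O_j^i\Big].
$$

*Proof.* Fix all randomness except $\tau_i$. Let $x_j^\circ$ be the test points for $\tau_i=0$, and put
$$
\beta_j=\min\{h,d_i(x_1^\circ),\dots,d_i(x_j^\circ)\}.
$$
For general $\tau_i$, the test points equal $x_j^\circ$ up to and including the first one with $d_i(x_j^\circ)<\tau_i$. Hence $D_j^i=(\beta_j-\tau_i)_+$ for all $j$, and $0\le D_l^i-D_K^i\le\beta_l-\beta_K$.

If $\beta_j<\tau_i\le\beta_{j-1}$, then $O_j^i=\tau_i-\beta_j$. Integration over these disjoint intervals and the Cauchy–Schwarz inequality give
$$
\mathbb E\Big[\max_{l<j\le K}O_j^i\Big]\ge\sum_{j=l+1}^K\frac{(\beta_{j-1}-\beta_j)^2}{2h}\ge\frac{(\beta_l-\beta_K)^2}{2h(K-l)} .
$$
It remains to average over the fixed randomness. ∎

The next lemma shows that a good method must approach the walls even when there is no slope.

**Lemma 2.** *Let $\tau_i$ be as in Lemma 1, and let $K>k$. If a method satisfies $\mathbb E[\Delta(x_j)]\le r_j$ on $\mathcal P(n,G,\sigma)$ for $k<j\le K$, then*
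$$
\mathbb E_0[D_k^i]\le\frac{\sqrt{8k}\,r_K}{\sigma}+\sum_{j=k+1}^K\sqrt{\frac{32h\,r_j}{G}}. \tag{18}
$$
*If it also satisfies $\mathbb E[\max_{k<j\le K}\Delta(x_j)]\le\bar r$ on this class, the sum may be replaced by $\sqrt{32hK\bar r/G}$.*

*Proof.* The event that the first $k$ values of $\xi$ vanish has probability at least $1/2$. It is independent of $\tau$ and of the method's own randomness. On this event, the flat and tilted problems produce the same $x_1,\dots,x_k$. Thus
$$
\mathbb E_0[D_k^i]\le2\,\mathbb E_i[D_k^i]=2\,\mathbb E_i[D_K^i]+2\,\mathbb E_i[D_k^i-D_K^i].
$$
By (17), $\mathbb E_i[D_K^i]\le r_K/\eta$ and $O_j^i\le4\Delta(x_j)/G$. Lemma 1, applied to single steps, gives
$$
\mathbb E_i[D_{j-1}^i-D_j^i]\le\sqrt{8hr_j/G},
$$
and (18) follows. For the last assertion, we apply Lemma 1 once with $l=k$. ∎

We can now show that the exponent $2$ in (14) is optimal, already in the plane.

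**Theorem 2.** *Fix $n\ge2$, $G>0$, $A>0$, $k_0\ge1$ and a nonincreasing sequence $\rho_j\ge0$. Suppose that for arbitrarily small $\sigma>0$ there is a method, possibly randomized and depending on $\sigma$, with*
$$
\mathbb E[\Delta(x_j)]\le\frac{A\sigma}{\sqrt j}+G\rho_j,\qquad j\ge k_0,
$$
*on $\mathcal P(n,G,\sigma)$. Then $\sum_j\sqrt{\rho_j}=\infty$. In particular, $\rho_j=O(j^{-2}\ln^{-a}j)$ is impossible for $a>2$.*

*Proof.* By scaling, let $G=1$. Write $r_j=A\sigma/\sqrt j+\rho_j$, and suppose that the series converges.

Take $N=4k_0$ equally spaced unit vectors in a plane. Their distances are at least $4/N$, so we may use $h=2/N^2$. Let $\tau_1,\dots,\tau_N$ be independent and uniform on $[0,h]$, and put $D_j=\sum_iD_j^i$. A call changes at most one summand, and by at most $h$. Hence
$$
\mathbb E_0[D_{k_0}]\ge\frac{Nh}2-k_0h=\frac{Nh}4 .
$$
On the flat problem, $\sum_iO_j^i=2\Delta(x_j)$. Since only one summand changes, Lemma 1 gives for $j>k_0$
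$$
\mathbb E_0\big[(D_{j-1}-D_j)^2\big]=\sum_i\mathbb E_0\big[(D_{j-1}^i-D_j^i)^2\big]\le4hr_j .
$$
Thus $\mathbb E_0[D_k]\ge Nh/4-2\sqrt h\sum_{j=k_0+1}^k\sqrt{r_j}$ for $k>k_0$. We compare this with (18), summed over $i$, and divide by $\sqrt h$:
$$
\frac{\sqrt2}{4}\le2\sum_{j=k_0+1}^k\sqrt{r_j}+N\sqrt{\frac{8k}{h}}\,\frac{r_K}{\sigma}+\sqrt{32}\,N\sum_{j=k+1}^K\sqrt{r_j}. \tag{19}
$$

Keep $k$ fixed, take $K=\lceil\sigma^{-1/2}\rceil$, and let $\sigma\to0$. The sequence $\sqrt{\rho_j}$ is nonincreasing and summable, so $K\sqrt{\rho_K}\to0$. Therefore
$$
\frac{r_K}{\sigma}\le\frac A{\sqrt K}+K^2\rho_K\to0,\qquad
\sum_{j\le K}\Big(\frac{A\sigma}{\sqrt j}\Big)^{1/2}\le\frac43\sqrt{A\sigma}\,K^{3/4}\to0 .
$$
In the limit, (19) implies
$$
\frac{\sqrt2}4\le2\sum_{j>k_0}\sqrt{\rho_j}+\sqrt{32}\,N\sum_{j>k}\sqrt{\rho_j}.
$$
Letting $k\to\infty$, we obtain $\sum_{j>k_0}\sqrt{\rho_j}\ge\sqrt2/8$. The hypothesis remains true when $k_0$ is increased, so this contradicts convergence. ∎

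For a fixed noise level, the same examples bound the time from which the rate $\sigma/\sqrt k$ can hold. No accuracy is required before that time.

**Theorem 3.** *Let $n\ge2$, $A\ge1$, $k\ge1$ and $\kappa=G/\sigma\ge4$. Consider any method on $\mathcal P(n,G,\sigma)$.*

*(a) If $\mathbb E[\Delta(x_j)]\le A\sigma/\sqrt j$ for all $j\ge k$ and all problems, then*
$$k\ge c\,(\kappa/A^4)^{\frac{2n-2}{3n+13}}.$$

*(b) If $\mathbb E[\sup_{l\ge j}\Delta(x_l)]\le A\sigma/\sqrt j$ for all $j\ge k$ and all problems, then*
$$k\ge c\,(\kappa/A^3)^{\frac{2n-2}{n+11}}.$$

*Proof.* Put $\delta=(2k)^{-1/(n-1)}$ and $h=\delta^2/8$. Let $e_1,\dots,e_N$ be a maximal $\delta$-separated subset of the unit sphere. The balls of radius $\delta$ around these points cover the sphere. By monotonicity of surface area for convex bodies, each covers a fraction at most $\delta^{n-1}$. Hence $N\ge2k$.

On the flat problem with $\tau=0$, some cap $\mathcal C_i$ is therefore missed by $x_1,\dots,x_k$ with probability at least $1/2$. Let $\tau_i$ be uniform on $[0,h]$, and keep the other coordinates zero. Trajectories that miss the cap are unaffected, so $\mathbb E_0[D_k^i]\ge h/4$.

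We apply Lemma 2 with $r_j=A\sigma/\sqrt j$ and $K=\lceil512A^2k/h^2\rceil$. The first term in (18) is then at most $h/8$. In case (a), we obtain
$$
\frac h8\le\frac43\sqrt{\frac{32hA}{\kappa}}\,K^{3/4},\qquad\text{hence}\qquad
\kappa\le\frac{CA^4k^{3/2}}{h^4}\le CA^4(2k)^{\frac32+\frac8{n-1}} .
$$
In case (b), we use $\bar r=A\sigma/\sqrt k$ and obtain
$$
\frac h8\le\sqrt{\frac{32hKA}{\kappa\sqrt k}},\qquad\text{hence}\qquad
\kappa\le\frac{CA^3\sqrt k}{h^3}\le CA^3(2k)^{\frac12+\frac6{n-1}} .
$$
Solving for $k$ gives both assertions. ∎

To compare the upper and lower bounds, fix a sufficiently large absolute constant $A$. The *transient* of an error measure is the least $k$ such that some method keeps this measure below $A\sigma/\sqrt j$ for all $j\ge k$ on $\mathcal P(n,G,\sigma)$.

**Corollary 3.** *Let $\kappa=G/\sigma\ge4$ and $n=\lceil\ln\kappa\rceil$. Then the transients are as follows.*

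| Error measure after $j$ calls | Transient |
|---|---|
| Expected error of a reported point | at most $C\ln^{17}\kappa$ |
| $\mathbb E[\Delta(x_j)]$ | between $c\kappa^{2/3}$ and $C\kappa^{2/3}\ln^6\kappa$ |
| $\mathbb E[\sup_{l\ge j}\Delta(x_l)]$ | between $c\kappa^2$ and $C\kappa^2$ |

*Proof.* The first row is Corollary 2. The noise term dominates in (14) for $j\ge C\kappa^{2/3}\ln^6\kappa$, and in (15) for $j\ge\kappa^2$. Since $n^7=O(\kappa^{2/3})$, the other upper bounds follow. The exponents in Theorem 3 differ from $2/3$ and $2$ by at most $4/n$ and $24/n$, respectively. As $\kappa^{1/n}\le e$, this gives the lower bounds. ∎

Two gaps remain. For $n\ge2$, Corollary 1 and Theorem 2 determine the second exponent in (14), but not the logarithmic factor. For fixed $n\ge2$, the exponent of $\kappa$ in the transient of the test points lies between $\frac{2n-2}{3n+13}$ and $\frac23$, and we do not determine it.

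## References

1. Nesterov, Yu., Shikhman, V.: Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl. 165, 917–940 (2015)
2. Kungurtsev, V., Shikhman, V.: Regularized quasi-monotone method for stochastic optimization. arXiv:2107.03779 (2021)
3. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
4. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory 63 (2017)
5. Cutkosky, A.: Anytime online-to-batch, optimism and acceleration. ICML (2019)
6. Tao, W., Pan, Z., Wu, G., Tao, Q.: Primal averaging: a new gradient evaluation step to attain the optimal individual convergence. IEEE Trans. Cybern. 50 (2020)
7. Beretta, G., Cesari, T., Colomboni, R., Paudice, A.: A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980 (2026)
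8. Beretta, G., Cesari, T., Colomboni, R.: The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one. arXiv:2610.30143 (2026)
9. Lan, G.: An optimal method for stochastic composite optimization. Math. Program. 133, 365–397 (2012)
10. Marsden, A., O'Carroll, L., Sidford, A., Zhang, C.: Isotropic noise in stochastic and quantum convex optimization. NeurIPS (2025)
11. Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., Schneider, J.: Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819 (2021)
12. Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer (1985)
13. Rodomanov, A., Nesterov, Yu.: Subgradient ellipsoid method for nonsmooth convex problems. Math. Program. 199 (2023)
14. Cutkosky, A., Orabona, F.: Black-box reductions for parameter-free online learning in Banach spaces. COLT (2018)
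15. Hsu, D., Sabato, S.: Loss minimization and parameter estimation with heavy tails. J. Mach. Learn. Res. 17 (2016)
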